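# Sharp conditions for stable convergence of the alternating Anderson–Richardson method on symmetric systems

Claude

*Autonomous unpublished manuscript*

**Summary**

The alternating Anderson–Richardson method (AAR) performs $p$ Richardson sweeps between Anderson mixings of the last $m+1$ iterates. We study it for $p\ge2$ on symmetric linear systems, including those on which Richardson's iteration diverges. We call convergence stable if it survives all sufficiently small relative errors in the stored residuals. For $m+1=wp$, we give a necessary and sufficient condition for stable convergence on all symmetric matrices with spectrum in a given compact set. For symmetric positive definite matrices and mixing parameter $\beta$, the sharp condition on the norm is

$$\beta\|A\|_2<\csc^2\!\Big(\frac1p\arctan\frac1{\sqrt w}\Big).$$

This threshold exceeds $p(m+1)$, whereas Richardson's iteration requires $\beta\|A\|_2<2$. For every other $m\ge p$, we locate the threshold within a factor $9/4$. For augmented AAR with $w$ complete cycles in memory, we determine the worst-case convergence factor in the limit of vanishing errors. The convergence guarantees also hold in exact arithmetic. For windows longer than one cycle, the matching lower bounds use arbitrarily small errors in finitely many initial cycles. A separate construction shows that truncated AAR can amplify the residual by an arbitrarily large factor in exact arithmetic, on symmetric positive definite matrices of growing order and bounded condition number.

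**KEYWORDS**

Anderson acceleration, convergence factor, Richardson iteration, stability, Toeplitz matrix

## 1 | INTRODUCTION

Richardson sweeps need no inner products, which makes them attractive on parallel computers, but they converge slowly and only under restrictive conditions. Pratapa, Suryanarayana, and Pask [1, 2] proposed inserting an Anderson mixing [3] after every $p$ sweeps. The resulting AAR method needs one global reduction per cycle. In practice it is truncated, so that the mixing uses only the last $m+1$ iterates.

Lupo Pasini [4] proved that truncated AAR converges if the Richardson iteration matrix is a contraction, extending a result of Toth and Kelley [5]. To remove this hypothesis, he introduced an augmented method that converges on every positive definite matrix. This leaves three questions. How far beyond the contractive regime does truncated AAR converge? Is the augmentation needed? How do the answers, and the rate, depend on the period, the window, and the relaxation parameters?

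Subsequent work treats other regimes. Feng, Laiu, and Strohmer [6] analyze alternating schemes whose mixing uses only the current cycle. He and Leveque [7] give a sufficient condition for noncontractive iterations under the same restriction, and they point out that their estimate does not extend to longer windows. For $p=1$, Garner, Lerman, and Zhang [8] improve the convergence factor of symmetric contractions. Lerman and Zhang [9], also for $p=1$, characterize when the factor is below the norm of a general contraction.

In this work, we address the three questions for symmetric matrices, $p\ge2$, and windows that span any number of cycles.

- Theorem 1 characterizes the spectral sets on which truncated AAR converges stably when $m+1=wp$. The condition is that some polynomial of degree at most $p$, equal to $1$ at $0$ and vanishing at $1/\beta$, stays strictly between $-w$ and $1$ on the set.
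- Theorem 2 turns this into sharp norm thresholds for definite matrices and, when $p$ is even, for indefinite ones. It also brackets the thresholds for all other $m\ge p$.
- Theorem 3 shows that, even in exact arithmetic, truncated AAR has no dimension-independent residual bound on positive definite matrices once $\beta\|A\|_2$ may be as large as $9(m+p)^2$.
- Theorem 4 gives the worst-case factor of augmented AAR with $w$ complete cycles, in the limit of vanishing errors. For fixed $p$ and $w$, the corresponding iteration count is linear in the condition number.

Several ingredients have precedents. For a window of one cycle, our extremal sequences are two-step cycles of the kind studied by Forsythe [10], and the duality is the one used for worst-case GMRES in [11, 12]. Summing orthogonality relations with suitable weights follows the approach of Drori and Taylor [13]. The closest work is [9], where polynomial certificates are opposed to measures with cosine moments $\rho,\rho^2,\dots$. The same moments occur here. The extremal runs in that alternative reproduce the fixed-point iteration, whereas ours use the stored history and can grow.

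Section 2 fixes the notation and the error model. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 discusses what remains open.

## 2 | RICHARDSON SWEEPS AND ANDERSON MIXING

Consider $Ax=b$ with $A$ real, symmetric, and nonsingular. Norms are Euclidean. For a nonempty compact set $\Lambda\subset\mathbb R\setminus\{0\}$, let $\mathcal S(\Lambda)$ denote the symmetric matrices of any order with eigenvalues in $\Lambda$. A residual determines its iterate, so we describe the methods through residuals only.

Fix $p\ge2$ and $\omega,\beta>0$. Cycle $j$ starts from the mixed residual $\bar r_j$, where $\bar r_0=b-Ax^0$. It performs one sweep with weight $\beta$ and $p-1$ sweeps with weight $\omega$. In exact arithmetic, its residuals are

$$r_{j,i}=G_i(A)\bar r_j,\qquad G_0=1,\qquad G_i(\lambda)=(1-\beta\lambda)(1-\omega\lambda)^{i-1}\quad(1\le i\le p).$$

Mixing number $j+1$ then takes $\bar r_{j+1}$ to be the point of least norm in the affine hull of a *window* of stored residuals. This point is unique even if the least squares problem is rank deficient. It satisfies

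$$\langle\bar r_{j+1},u\rangle=\|\bar r_{j+1}\|^2\qquad\text{for every }u\text{ in the window}.\tag{1}$$

In **truncated AAR**, the window consists of the last $m+1$ terms of the list

$$\bar r_0,\ r_{0,1},\dots,r_{0,p},\ r_{1,1},\dots,r_{1,p},\ \dots$$

This is Algorithm 1 of [4] with constant $\beta_k=\beta$. We assume $m\ge p-1$ and put

$$w=\lfloor(m+1)/p\rfloor,\qquad W=\lceil(m+1)/p\rceil,\qquad V=\operatorname{span}\{G_1,\dots,G_p\}.$$

Thus $V$ consists of the polynomials of degree at most $p$ that vanish at $1/\beta$. From mixing $W$ on, the window contains $w$ complete cycles. If $W=w+1$, it also contains the last $m+1-wp$ residuals of one more cycle, and we denote by $V'\subset V$ the span of the corresponding $G_i$.

The augmentation in [4] amounts to storing the mixed iterates as well. It leaves some freedom in what to discard. By **augmented AAR** we mean the version whose window consists of $r_{j,0},\dots,r_{j,p}$ for each of the last $w$ cycles. In this case we put $W=w$ and $V=\mathcal P_p$, the space of all real polynomials of degree at most $p$. In both methods, all available residuals are used until the window is full.

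### 2.1 | Stable convergence

An *$\varepsilon$-run* starts from a single initial guess and mixes as above, but its stored residuals need only satisfy

$$\|r_{j,i}-G_i(A)\bar r_j\|\le\varepsilon\|\bar r_j\|.\tag{2}$$

An exact run is an $\varepsilon$-run for every $\varepsilon$. We say that the method *converges stably* on $A$ if, for some $\varepsilon>0$, every $\varepsilon$-run has $\bar r_k\to0$. The *stable worst-case factor* per cycle is

$$\varrho(\Lambda)=\inf_{\varepsilon>0}\ \sup\ \limsup_{k\to\infty}\|\bar r_k\|^{1/k},$$

where the supremum is over all $A\in\mathcal S(\Lambda)$ and all $\varepsilon$-runs.

### 2.2 | An extremal problem

For $s>0$, define

$$\Theta_s(\Lambda)=\sup\{\phi(0):\ \phi\in V,\ -s\le\phi\le1\text{ on }\Lambda\}.\tag{3}$$

A *rule* for $V$ consists of finitely many distinct nodes $\lambda_l\in\Lambda$ and nonzero weights $\ell_l$ such that

$$g(0)=\sum_l\ell_l\,g(\lambda_l)\qquad\text{for all }g\in V.$$

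We write $\ell^+$ for the sum of the positive weights and $\ell^-$ for the sum of the absolute values of the negative ones.

**Lemma 1.**

1. *If $\Theta_s(\Lambda)<\infty$, then $\Theta_s(\Lambda)$ is the minimum of $\ell^++s\ell^-$ over all rules.*
2. *Let $\alpha,\alpha'>0$. Any finite combination $\sum\ell_lf_l$ of linear functionals can be rewritten using a linearly independent subset of the $f_l$, without increasing $\alpha\ell^++\alpha'\ell^-$.*

*Proof.* Every rule gives $\phi(0)\le\ell^++s\ell^-$ for the polynomials in (3). Conversely, let $K$ be the convex hull of the functionals $g\mapsto g(\lambda)$ and $g\mapsto-g(\lambda)/s$ on $V$, for $\lambda\in\Lambda$. The set $K$ is compact and contains $0$, and the polynomials in (3) form its polar. Also $\Theta_s>0$, because a small positive multiple of $G_1$ is admissible. By the bipolar theorem, evaluation at $0$ belongs to $\Theta_sK$. This gives a rule with $\ell^++s\ell^-\le\Theta_s$.

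For the second statement, suppose that the functionals with nonzero weights are dependent, and move the weights along a dependence. The cost is nonnegative and changes linearly until a weight vanishes. In at least one of the two directions, a weight therefore vanishes with no increase in cost. Repeat until the functionals are independent. □

## 3 | AAR METHOD

The lemmas in Sections 3.1–3.3 apply to both versions of AAR, each with its own space $V$.

### 3.1 | A sufficient condition for convergence

**Lemma 2.** *Suppose that $g_1,\dots,g_w\in V$ and $\rho>0$ satisfy*

$$\sum_{i=1}^wg_i(\lambda)\cos i\theta\le1\quad(\lambda\in\Lambda,\ \theta\in\mathbb R),\qquad\gamma:=\sum_{i=1}^w\rho^ig_i(0)>1.\tag{4}$$

*Then there are $\varepsilon>0$ and $C$ such that every $\varepsilon$-run with $A\in\mathcal S(\Lambda)$ satisfies $\|\bar r_k\|\le C\rho^k\|\bar r_0\|$ for all $k$.*

*Proof.* Take $\varepsilon\le1$. The constants below depend only on $\Lambda$, $\rho$, the $g_i$, and the parameters of the method.

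For $1\le i\le\min\{k,w\}$, the window of mixing $k$ contains all of cycle $k-i$. Expand $g_i$ in the polynomials $G_l$, each of which equals $1$ at $0$. Then (1) and (2) give

$$\big|\langle\bar r_k,g_i(A)\bar r_{k-i}\rangle-g_i(0)\|\bar r_k\|^2\big|\le C_1\varepsilon\|\bar r_k\|\,\|\bar r_{k-i}\|.\tag{5}$$

Moreover, $\|\bar r_k\|\le\|r_{k-1,p}\|\le C_2\|\bar r_{k-1}\|$.

Fix $N$. Put $z_k=\rho^{-k}\bar r_k$ for $0\le k\le N$ and $z_k=0$ otherwise, and define

$$S=\sum_k\|z_k\|^2,\qquad Q=\sum_{i=1}^w\sum_k\langle z_k,g_i(A)z_{k-i}\rangle.$$

Multiply (5) by $\rho^{i-2k}$ and sum over $i\le k\le N$ and over $i$. The terms $\|z_k\|^2$ with $k<i$, which are missing from these sums, are bounded by a multiple of $\|\bar r_0\|^2$. Hence

$$Q\ge(\gamma-C_3\varepsilon)S-C_4\|\bar r_0\|^2.$$

On the other hand, let $\hat z(\theta)=\sum_kz_ke^{\mathrm ik\theta}$. Since each $g_i(A)$ is symmetric, Parseval's identity and (4) yield

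$$Q=\frac1{2\pi}\int_0^{2\pi}\hat z(\theta)^*\Big[\sum_{i=1}^wg_i(A)\cos i\theta\Big]\hat z(\theta)\,d\theta\le S.$$

If $C_3\varepsilon\le(\gamma-1)/2$, it follows that $S\le2C_4\|\bar r_0\|^2/(\gamma-1)$ for every $N$. □

### 3.2 | Extremal orbits

Put $V_i=V$ for $i\le w$, and $V_{w+1}=V'$ if $W=w+1$. An *orbit* for $A$ is a sequence $(y_k)_{k\in\mathbb Z}$ of nonzero vectors in which each $y_k$ is the point of least norm in

$$\mathcal H_k=\Big\{\sum_{i=1}^Wg_i(A)y_{k-i}:\ g_i\in V_i,\ \sum_{i=1}^Wg_i(0)=1\Big\}.$$

The set $\mathcal H_k$ is the affine hull of the window generated by $y_{k-W},\dots,y_{k-1}$. An orbit is thus an exact run with an infinite past.

We need a form of Carathéodory's representation of singular Toeplitz matrices [14].

**Lemma 3.** *Given real numbers $c_1,\dots,c_s$, let $c_0$ be the least number for which $(c_{|i-j|})_{i,j=0}^s$ is positive semidefinite. There are a Euclidean space of dimension at most $s$, an orthogonal map $U$ on it, and a vector $v$ such that $\langle U^iv,v\rangle=c_i$ for $0\le i\le s$. The number $c_{s+1}=\langle U^{s+1}v,v\rangle$ gives the only positive semidefinite Toeplitz extension of order $s+2$, and it depends continuously on $c_1,\dots,c_s$.*

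*Proof.* The matrix is singular, so it is the Gram matrix of vectors $v_0,\dots,v_s$ spanning a space of dimension at most $s$. The assignment $v_i\mapsto v_{i+1}$, $i<s$, preserves inner products and extends to an orthogonal map $U$ of this space. Take $v=v_0$.

Some monic polynomial $\sum_{i=0}^s\xi_iz^i$ annihilates $U$, so $\xi$ is a null vector of the matrix. Then $(0,\xi)$ is a null vector of every positive semidefinite Toeplitz extension. The first row gives

$$\sum_{i=0}^s\xi_ic_{i+1}=0,\tag{6}$$

which determines $c_{s+1}$. Continuity follows from this uniqueness, the bound $|c_{s+1}|\le c_0$, and the closedness of the semidefinite cone. □

Let

$$R(\rho)=\big(\rho^{|i-j|}\big)_{i,j=0}^w$$

be the Kac–Murdock–Szegő matrix [15], with smallest eigenvalue $\tau_-(\rho)$ and largest eigenvalue $\tau_+(\rho)$. Its leading $2\times2$ block shows that $1-\tau_-\ge\rho$ and $\tau_+-1\ge\rho$. Also, $\tau_-(1)=0$ and $\tau_+(1)=w+1$. With a rule we associate the function

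$$F(\rho)=\ell^+\big(1-\tau_-(\rho)\big)+\ell^-\big(\tau_+(\rho)-1\big).\tag{7}$$

**Lemma 4.** *Suppose that a rule for $V$ satisfies one of the following conditions:*

1. *$W=w$, and $F(\rho_0)\le1$ for some $\rho_0>0$;*
2. *$W=w+1$, and $\ell^++(2w+1)\ell^-\le1$. In this case put $\rho_0=1$.*

*Then some $A_0\in\mathcal S(\Lambda)$ has an orbit with $\|y_k\|=\rho^k$, where $\rho\ge\rho_0$. If the assumed inequality is strict, then $\rho>\rho_0$.*

*Proof.* By Lemma 1, we may assume that the evaluations at the nodes are linearly independent on $V$. Polynomials in $V$ then interpolate arbitrary values at the nodes.

*Case 1.* For each node, apply Lemma 3 to $c_i^{(l)}=\ell_l\rho^i$, $1\le i\le w$, and call the result $U_l,v_l$. The diagonal entry $c_0^{(l)}$ equals $\ell_l(1-\tau_-)$ if $\ell_l>0$, and $|\ell_l|(\tau_+-1)$ if $\ell_l<0$. These entries sum to $F(\rho)$. Since $F$ is continuous and tends to infinity, we can choose $\rho\ge\rho_0$ with $F(\rho)=1$. Set

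$$A_0=\bigoplus_l\lambda_lI,\qquad y_k=\bigoplus_ly_k^{(l)},\qquad y_k^{(l)}=\rho^kU_l^kv_l.\tag{8}$$

Then $\|y_k\|^2=\rho^{2k}$. For $1\le i\le W$ and $g\in V_i$,

$$\langle y_k,g(A_0)y_{k-i}\rangle=\rho^{2k-i}\sum_lg(\lambda_l)c_i^{(l)}=g(0)\|y_k\|^2.\tag{9}$$

Each summand has dimension at most $w$, so $y_k^{(l)}$ is a linear combination of $y_{k-1}^{(l)},\dots,y_{k-w}^{(l)}$. Interpolating the coefficients gives

$$y_k=\sum_{i=1}^Wg_i(A_0)y_{k-i},\qquad g_i\in V_i.\tag{10}$$

Taking the inner product with $y_k$ and using (9) shows that $\sum g_i(0)=1$. Thus $y_k\in\mathcal H_k$. By (9), $\langle y_k,u\rangle=\|y_k\|^2$ for all $u\in\mathcal H_k$, so $y_k$ is the point of least norm.

*Case 2.* Start with the same $c_0^{(l)},\dots,c_w^{(l)}$, and let $e_l(\rho)$ be the next entry supplied by Lemma 3. We shall use $c_{w+1}^{(l)}=e_l+d_l$ instead. For (9) to hold at lag $w+1$, the corrections must satisfy

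$$\sum_ld_l\,g(\lambda_l)=\sum_l\big(\rho^{w+1}\ell_l-e_l(\rho)\big)g(\lambda_l)\qquad(g\in V').\tag{11}$$

Consider first $\rho=1$. If $\ell_l>0$, all entries of the Toeplitz matrix equal $\ell_l$, and $e_l=\ell_l$. If $\ell_l<0$, the vector of ones spans its null space, and (6) gives $e_l=w|\ell_l|$. The solution $d_l=\ell_l-e_l$ of (11) therefore has $\sum|d_l|=(w+1)\ell^-$.

By Lemma 1, there is a solution with no larger $\sum|d_l|$, supported on a set $J$ of nodes whose evaluations are independent on $V'$. Enlarge $J$ until these evaluations form a basis for the span of all the node evaluations on $V'$. For every $\rho\ge1$, equation (11) then has a unique solution $d(\rho)$ supported on $J$, and this solution is continuous in $\rho$.

For $l\notin J$, keep $U_l,v_l$. For $l\in J$, obtain new ones by applying Lemma 3 to $c_1^{(l)},\dots,c_{w+1}^{(l)}$. Changing the two corner entries by $d_l$ is a perturbation of norm $|d_l|$, so the least admissible diagonal increases by an amount between $0$ and $|d_l|$. The sum $\tilde F(\rho)$ of the new diagonal entries is therefore continuous, tends to infinity, and satisfies

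$$\tilde F(1)\le\ell^++w\ell^-+(w+1)\ell^-\le1.$$

Choose $\rho\ge1$ with $\tilde F(\rho)=1$, and define $A_0$ and $y_k$ by (8). Then (9) holds for all $i\le w+1$.

For $l\in J$, write $y_k^{(l)}$ as a combination of its $w+1$ predecessors. Choose $g_{w+1}\in V'$ to interpolate the coefficients of $y_{k-w-1}^{(l)}$ on $J$. For $l\notin J$, any $w$ consecutive terms span the whole sequence. Thus, for every $l$,

$$y_k^{(l)}-g_{w+1}(\lambda_l)\,y_{k-w-1}^{(l)}\in\operatorname{span}\{y_{k-1}^{(l)},\dots,y_{k-w}^{(l)}\}.$$

Interpolation in $V$ gives (10), and we conclude as in Case 1. In both cases, a strict hypothesis excludes $\rho=\rho_0$. □

### 3.3 | Reaching an orbit from a single initial guess

An orbit presupposes a stored history, whereas AAR starts from one vector. We now show that arbitrarily small errors can supply the required history. The construction uses the fact that each cycle stores at least two residuals.

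**Lemma 5.** *Let $(y_k)$ be an orbit for $A_0$. Let $\lambda_*\ne0$, with $\lambda_*=1/\beta$ if $W>w$, and put $A=A_0\oplus\lambda_*I_W$. For every $\varepsilon>0$, there are $c>0$ and an $\varepsilon$-run for $A$ that is exact after its first $2W$ cycles and satisfies*

$$\bar r_{W+k}=c\,y_k\qquad(k\ge W).$$

*If $W=1$, the exact run from $\bar r_0=y_0$ already follows the orbit.*

*Proof.* The last statement follows from the definition of an orbit. For the first, fix a small $\eta>0$.

*Step 1: one point for each missing cycle.* For $0\le k<W$, call a vector in the $k$th window of the orbit *old* if it comes from a cycle with negative index, and *new* otherwise. Write $y_k$ as an affine combination of these vectors. After an arbitrarily small change of the coefficients that preserves their sum, the old coefficients have a nonzero sum. Normalizing the old part gives a point $t_k$ in the affine hull of the old vectors such that

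$$\operatorname{dist}\big(y_k,\ \operatorname{aff}\{t_k,\text{ new vectors}\}\big)\le\eta\|y_k\|.\tag{12}$$

For $k=0$, we take $t_0=y_0$. An old vector of window $k$ belongs to all the windows $0,\dots,k$. Therefore

$$t_k\in\mathcal H_l\qquad(0\le l\le k<W).\tag{13}$$

Multiply the orbit and the $t_k$ by a constant $c>0$ so that $\|t_k\|\le\eta^W$ for all $k$. We keep the same names for the rescaled vectors.

*Step 2: placing these points in the window.* Let $q_0,\dots,q_{W-1}$ be an orthonormal basis of the added summand. Put

$$a_j=\sum_{l=j}^{W-1}\eta^lq_l,\qquad a_W=0.$$

Let $h_1=G_1(\lambda_*)+\eta$ and $h_i=G_i(\lambda_*)$ for $i\ne1$. For small $\eta$ we have $h_1\ne h_2$. Start from $\bar r_0=y_0+a_0$, and prescribe the stored residuals

$$r_{j,i}=t_j+a_{j+1}+h_i\eta^jq_j\qquad(0\le j<W).\tag{14}$$

If all of cycle $j$ is in the window, then $q_j$ is a direction of the affine hull, because $h_1\ne h_2$. If only part of it is present, that part includes $r_{j,p}$, and then $h_p=G_p(1/\beta)=0$. It follows that, for $0\le l<j\le W$,

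$$\text{a window that meets cycle }l\text{ and contains cycles }l+1,\dots,j-1\text{ has }t_l+a_j\text{ in its affine hull.}\tag{15}$$

At mixing $j\le W$, the window lies in $\mathcal H_0+a_j+\operatorname{span}\{q_0,\dots,q_{j-1}\}$, by (13). The point of least norm in this set is $y_0+a_j$. By (15) with $l=0$, that point belongs to the affine hull of the window. Hence $\bar r_j=y_0+a_j$.

For $j<W$, we thus have $\|\bar r_j\|\ge\eta^j$ and $\|r_{j,i}-G_i(A)\bar r_j\|=O(\eta^{j+1})$. So (14) satisfies (2) when $\eta$ is small.

*Step 3: entering the orbit.* For $0\le k<W$, prescribe $r_{W+k,i}=G_i(A)y_k$. These residuals satisfy (2) for small $\eta$, provided that

$$\|\bar r_{W+k}-y_k\|\le\eta\|y_k\|.\tag{16}$$

For $k=0$, Step 2 gives $\bar r_W=y_0$. For $1\le k<W$, the window consists of residuals (14) with $j\ge k$ and of the new vectors of the orbit. By (13), it lies in $\mathcal H_k+\operatorname{span}\{q_0,\dots,q_{W-1}\}$. On this set,

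$$\|u\|^2=\|y_k\|^2+\|u-y_k\|^2.$$

The mixing therefore selects the point of the affine hull nearest to $y_k$. By (15), the hull contains $t_k+a_W=t_k$, so (12) implies (16).

At mixing $2W$, the window is exactly the $W$th window of the orbit. From then on, the unperturbed method follows the orbit. □

### 3.4 | Convergence analysis for truncated AAR

In this subsection, $V$ is the space of truncated AAR. Define

$$w'=\begin{cases}w,&\text{if }p\text{ divides }m+1,\\2w+1,&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Consider truncated AAR with $p\ge2$ and $m\ge p-1$, and let $\Lambda\subset\mathbb R\setminus\{0\}$ be compact.*

1. *If $\Theta_w(\Lambda)>1$, there are $\varepsilon>0$, $C$, and $\rho<1$ such that $\|\bar r_k\|\le C\rho^k\|\bar r_0\|$ for every $A\in\mathcal S(\Lambda)$ and every $\varepsilon$-run.*
2. *Suppose that $\Theta_{w'}(\Lambda)\le1$. If $p$ does not divide $m+1$, suppose also that $1/\beta\in\Lambda$. Then there are $A\in\mathcal S(\Lambda)$ and $\rho\ge1$ such that, for every $\varepsilon>0$, some $\varepsilon$-run has $\|\bar r_k\|=c\rho^k$ for all $k\ge2W$, with $c>0$. Only its first $2W$ cycles are inexact, and none need be if $m=p-1$. If $\Theta_{w'}(\Lambda)<1$, then $\rho>1$.*

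*In particular, for $m+1=wp$, the method converges stably on every matrix in $\mathcal S(\Lambda)$ if and only if some $\phi\in\mathcal P_p$ satisfies*

$$\phi(0)=1,\qquad\phi(1/\beta)=0,\qquad-w<\phi<1\ \text{ on }\Lambda.\tag{17}$$

*Proof.* For the first statement, choose $\phi\in V$ with $-w\le\phi\le1$ on $\Lambda$ and $\phi(0)>1$. Put

$$f_i=\frac{2(w+1-i)}{w(w+1)},\qquad f(\theta)=\sum_{i=1}^wf_i\cos i\theta.$$

The $f_i$ are positive and sum to $1$, and $1+wf$ is the nonnegative Fejér kernel. Thus $-1/w\le f\le1$, which gives $\phi(\lambda)f(\theta)\le1$ for $\lambda\in\Lambda$. The polynomials $g_i=f_i\phi$ satisfy (4) for all $\rho<1$ sufficiently close to $1$, and Lemma 2 applies.

For the second statement, Lemma 1 provides a rule with $\ell^++w'\ell^-=\Theta_{w'}(\Lambda)$. Since $F(1)=\ell^++w\ell^-$, the appropriate case of Lemma 4 applies with $\rho_0=1$. Lemma 5, with $\lambda_*\in\Lambda$, turns the orbit into the required run.

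Finally, by scaling and compactness, (17) is solvable exactly when $\Theta_w(\Lambda)>1$. □

*Remark 1.* For $w=1$, condition (17) says that $\phi(A)$ is a contraction. Each additional stored cycle lowers the left endpoint of the admissible interval by one. The weight $\omega$ does not enter the condition, although it affects the tolerance $\varepsilon$.

We next solve the polynomial problem for matrices of bounded norm. For a positive integer $s$, put

$$\varphi_s=\arctan\frac1{\sqrt s},\qquad L_s=\csc^2\frac{\varphi_s}p,\qquad K_s=\csc\frac{2\varphi_s}p.$$

**Theorem 2.** *Consider truncated AAR with $p\ge2$ and $m\ge p-1$.*

1. *The method converges stably on every symmetric positive definite $A$ with $\beta\|A\|<L_w$. For every $L\ge L_{w'}$, it fails to converge stably on some symmetric positive definite $A$ with $\beta\|A\|\le L$. If $L>L_{w'}$, this matrix has geometrically divergent $\varepsilon$-runs for every $\varepsilon>0$.*
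2. *Let $p$ be even. The method converges stably on every nonsingular symmetric $A$ with $\beta\|A\|<K_w$. For every $L>K_{w'}$, some nonsingular symmetric $A$ with $\beta\|A\|\le L$ has geometrically divergent $\varepsilon$-runs for every $\varepsilon>0$.*

*Both thresholds are therefore sharp when $p$ divides $m+1$.*

*Proof.* Let $T_p$ be the Chebyshev polynomial of the first kind, and define

$$\psi_s(t)=1-\frac{s+1}2\Big[1-T_p\Big(1-\frac{2t}{L_s}\Big)\Big].$$

At $t=L_s\sin^2\vartheta$, its value is $1-(s+1)\sin^2p\vartheta$. Since $\sin^2\varphi_s=1/(s+1)$, we have

$$\psi_s(0)=1,\qquad\psi_s(1)=0,\qquad-s\le\psi_s\le1\ \text{ on }[0,L_s],\qquad\psi_s>1\ \text{ on }(-\infty,0).$$

*Definite case, convergence.* Suppose that the spectrum of $\beta A$ lies in $(0,L_w)$. For $\nu>1$ close to $1$, the map $t\mapsto1+\nu(t-1)$ sends this spectrum into $[0,L_w]$. It fixes $1$ and sends $0$ to a negative number. The polynomial

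$$\phi(\lambda)=\psi_w\big(1+\nu(\beta\lambda-1)\big)$$

therefore shows that $\Theta_w>1$ on the spectrum of $A$, and Theorem 1 applies.

*Definite case, failure.* Put $s=w'$, $\nu=L/L_s\ge1$, and

$$t_l=L_s\sin^2\frac{l\pi}{2p}\qquad(1\le l\le p).$$

All the $t_l$ exceed $1$. Lagrange interpolation of $g(\lambda)/(1-\beta\lambda)$ gives a rule for $V$ with nodes $\nu t_l/\beta$ and weights

$$\ell_l=\frac1{1-\nu t_l}\prod_{k\ne l}\frac{t_k}{t_k-t_l}.$$

The sign of $\ell_l$ is $(-1)^l$, while $\psi_s(t_l)$ equals $-s$ for odd $l$ and $1$ for even $l$. For $\nu=1$, it follows that

$$\ell^++s\ell^-=\sum_l\ell_l\psi_s(t_l)=\psi_s(0)=1.$$

For $\nu>1$, every $|\ell_l|$ is strictly smaller. Apply Theorem 1 to the set consisting of these nodes and $1/\beta$.

*Indefinite case, convergence.* The number $K_w^2$ is $L_w$ with $p$ replaced by $p/2$. Use the first construction, with degree $p/2$, in the variable $t=(\beta\lambda)^2$. The resulting polynomial belongs to $V$ and shows that $\Theta_w>1$.

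*Indefinite case, failure.* Put $s=w'$ and let $L>K_s$. For $0<\delta\le1$, define

$$\Lambda_\delta=\{\lambda:\delta\le|\beta\lambda|\le L\}.$$

Each of these sets contains $1/\beta$. Suppose that $\Theta_s(\Lambda_\delta)\ge1$ for all $\delta$. Letting $\delta\to0$ along a convergent subsequence of extremal polynomials, we obtain $\psi\in\mathcal P_p$ with

$$\psi(0)=1,\qquad\psi(1)=0,\qquad-s\le\psi\le1\ \text{ on }[-L,L].$$

Then

$$u(\vartheta)=\frac{2\psi(L\sin\vartheta)+s-1}{s+1}$$

is a real trigonometric polynomial of degree at most $p$ with $|u|\le1=u(0)$. M. Riesz's lemma [16, Section 5.1] states that every such polynomial satisfies $u(\vartheta)\ge\cos p\vartheta$ for $|\vartheta|\le\pi/(2p)$. At $\vartheta=\arcsin(1/L)<2\varphi_s/p\le\pi/(2p)$, this gives

$$\frac{s-1}{s+1}=u(\vartheta)\ge\cos p\vartheta>\cos2\varphi_s=\frac{s-1}{s+1},$$

a contradiction. Hence $\Theta_s(\Lambda_\delta)<1$ for some $\delta$, and Theorem 1 applies. □

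*Remark 2.* From $p^{-1}\sin\varphi_s\le\sin(\varphi_s/p)<p^{-1}\tan\varphi_s$, we obtain

$$p^2s<L_s\le p^2(s+1).$$

Also, with $x=(2w+2)^{-1/2}\le1/2$,

$$\frac{L_{2w+1}}{L_w}\le\Big(\frac{\arcsin(\sqrt2\,x)}{\arcsin x}\Big)^2\le\frac94.$$

The last step holds because the ratio increases with $x$, the Taylor coefficients of $\arcsin$ being nonnegative. Thus the definite threshold has order $pm$ for every $m\ge p-1$, and Theorem 2 locates it within a factor $9/4$.

Truncated AAR can also amplify the residual when no errors are made. The reason is that its residual polynomials have a zero of growing multiplicity at $1/\beta$, so that they are incomplete polynomials in the sense of Lorentz [17].

**Theorem 3.** *Consider truncated AAR with $p\ge2$ and $m\ge p-1$, and put $M=Wp\le m+p$. Let $\beta A$ be the tridiagonal matrix of order $n$ with diagonal entries $9(M^2+1)/2$ and off-diagonal entries $-9(M^2-1)/4$. Its spectrum lies in $(9,9M^2)$. In exact arithmetic, the run whose initial residual is the first coordinate vector satisfies*

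$$\|\bar r_{lW}\|\ge M^{-3/2}\,(8/e^2)^l\qquad\text{whenever }l(M-1)<n.$$

*Since $8>e^2$, the residuals admit no bound independent of $n$, although the condition number is below $M^2$.*

*Proof.* The spectral inclusion follows from the standard eigenvalue formula for tridiagonal Toeplitz matrices.

We have $\bar r_k=\pi_k(A)\bar r_0$, where $\pi_k(0)=1$ and $\deg\pi_k\le kp$. For $k\ge W$, every vector in the window has the form $G_i(A)\bar r_j$ with $i\ge1$ and $j\ge k-W$. By induction, $(1-\beta\lambda)^{\lfloor k/W\rfloor}$ divides $\pi_k$. Therefore

$$\|\bar r_{lW}\|\ge8^l\|q(A)\bar r_0\|$$

for a polynomial $q$ with $q(0)=1$ and degree at most $N=l(M-1)$.

Let $X$ be the tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. It is an affine function of $A$. Under this change of variable, $\lambda=0$ corresponds to $(\zeta+\zeta^{-1})/2$, where $\zeta=(M+1)/(M-1)$.

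Let $\mathsf U_i$ be the Chebyshev polynomials of the second kind. The vectors $\mathsf U_i(X)\bar r_0$, $0\le i<n$, are the coordinate vectors. Expanding $q$ in these polynomials and applying the Cauchy–Schwarz inequality to $q(0)=1$, we obtain

$$\|q(A)\bar r_0\|^{-2}\le\sum_{i=0}^N\mathsf U_i\Big(\frac{\zeta+\zeta^{-1}}2\Big)^2\le\frac{\zeta^{2N}}{(1-\zeta^{-2})^3}.$$

Finally, $1-\zeta^{-2}=4M/(M+1)^2\ge1/M$ and $\zeta^{M-1}\le e^2$. □

### 3.5 | Augmented AAR

We now take $V=\mathcal P_p$. Define

$$\sigma=\min\Big\{\max_{\lambda\in\Lambda}|q(\lambda)|:\ q\in\mathcal P_p,\ q(0)=1\Big\}.$$

This is the worst-case residual reduction of one cycle of GMRES($p$) on $\mathcal S(\Lambda)$ [11, 12].

**Theorem 4.** *Let $p\ge2$, and let $\Lambda\subset\mathbb R\setminus\{0\}$ be compact with $0<\sigma<1$. For all $\omega,\beta>0$, the stable worst-case factor of augmented AAR with $w$ complete cycles is the unique $\rho_w\in(0,1)$ such that*

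$$\operatorname{cond}_2R(\rho_w)=\frac{1+\sigma}{1-\sigma}.\tag{18}$$

*The stable worst-case factor of truncated AAR with $m+1=wp$ is at least $\rho_w$. For fixed $w$,*

$$1-\rho_w\sim(w+1)\cos^2\!\Big(\frac{\pi}{2w+2}\Big)\,(1-\sigma)\qquad\text{as }\sigma\to1.\tag{19}$$

*Proof.* For $0<\rho<1$, the matrix $(1-\rho^2)R(\rho)^{-1}$ is tridiagonal, with diagonal $1,1+\rho^2,\dots,1+\rho^2,1$ and off-diagonal entries $-\rho$. In particular, $R(\rho)$ is positive definite.

The eigenvalue $\tau_+$ is strictly increasing by the Perron–Frobenius theorem. For $0<\nu<1$, the Schur product theorem gives

$$R(\nu\rho)-\tau_-(\rho)I=\big(R(\rho)-\tau_-(\rho)I\big)\circ R(\nu)\succeq0,$$

so $\tau_-$ is nonincreasing. Hence $\tau_+/\tau_-$ increases strictly from $1$ to $\infty$ on $(0,1)$, and (18) has a unique solution.

*Upper bound.* Fix $\rho\in(\rho_w,1)$. Let $\xi^\pm$ be real unit eigenvectors of $R(\rho)$ for $\tau_\pm$, and write

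$$\Big|\sum_{j=0}^w\xi_j^\pm e^{\mathrm ij\theta}\Big|^2=1+\sum_{i=1}^wX_i^\pm\cos i\theta.$$

Then $\sum_iX_i^\pm\rho^i=\tau_\pm-1$. Let $q$ attain $\sigma$, and put

$$\alpha=\frac{\sigma+q}{2\sigma},\qquad g_i=-\alpha X_i^--(1-\alpha)X_i^+\in\mathcal P_p.$$

Since $0\le\alpha\le1$ on $\Lambda$, the function $1-\sum g_i(\lambda)\cos i\theta$ is a convex combination of two squared moduli. This proves the first condition in (4). For the second,

$$\sum_{i=1}^w\rho^ig_i(0)=1+\frac{(1-\sigma)\tau_+-(1+\sigma)\tau_-}{2\sigma}>1.$$

Lemma 2 gives $\varrho(\Lambda)\le\rho$, and hence $\varrho(\Lambda)\le\rho_w$.

*Lower bound.* We have $\Theta_1(\Lambda)=1/\sigma$, so Lemma 1 provides a rule for $\mathcal P_p$ with $\ell^++\ell^-=1/\sigma$. Applying the rule to the constant polynomial gives $\ell^+-\ell^-=1$. Thus $\ell^\pm=(1\pm\sigma)/(2\sigma)$, and (7) and (18) yield

$$F(\rho_w)=1-\ell^+\tau_-(\rho_w)+\ell^-\tau_+(\rho_w)=1.$$

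Lemmas 4 and 5 give $\varrho(\Lambda)\ge\rho_w$. A rule for $\mathcal P_p$ is also a rule for the smaller space of truncated AAR, so the same argument applies to that method when $m+1=wp$.

*Asymptotics.* As $\rho\to1$, we have $\tau_+\to w+1$. The matrix $(1-\rho^2)R(\rho)^{-1}$ tends to the Laplacian of a path with $w+1$ vertices, whose largest eigenvalue is $4\cos^2(\pi/(2w+2))$. Consequently,

$$\operatorname{cond}_2R(\rho)\sim\frac{2(w+1)\cos^2(\pi/(2w+2))}{1-\rho}.$$

Comparison with (18) proves (19). □

*Remark 3.* Let $\Lambda$ be a positive interval whose endpoints have ratio $\kappa$. Then $\sigma=1/T_p\big((\kappa+1)/(\kappa-1)\big)$. For fixed $p$ and $w$, the number of sweeps per factor $e$ of asymptotic residual reduction is

$$\frac{p}{\log(1/\rho_w)}\sim\frac{\kappa}{2p(w+1)\cos^2(\pi/(2w+2))}\qquad(\kappa\to\infty).$$

The corresponding number for restarted GMRES($wp$) is $\kappa/(2pw)$. Augmented AAR thus matches a restart length comparable to its whole window, although no cycle builds more than $p$ Krylov directions. No fixed number of complete cycles gives a stable worst-case cost of order $\sqrt\kappa$.

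## 4 | EXAMPLES

### 4.1 | An orbit at the threshold

Take $p=2$, $m=3$, and $\omega=\beta=1$. Then $w=2$ and $L_2=6+2\sqrt6$. Put

$$A=(3+\sqrt6)\operatorname{diag}(1,1,2),$$

$$y_k=\Big(\sqrt{2\sqrt6-4}\,\cos\tfrac{2\pi k}3,\ \ \sqrt{2\sqrt6-4}\,\sin\tfrac{2\pi k}3,\ \ \sqrt{5-2\sqrt6}\Big)^T.$$

Direct calculation gives

$$\|y_k\|=1,\qquad\langle y_k,(I-A)^jy_{k-i}\rangle=1\quad(i,j\in\{1,2\}),$$

and $y_k=\tfrac12\psi_2(A)(y_{k-1}+y_{k-2})$. Truncated AAR therefore has an orbit of period three on a matrix with condition number two.

From a single initial guess in exact arithmetic, the method solves this system at its first mixing, because $A$ has only two distinct eigenvalues. The same is true after two more copies of one eigenvalue are appended. Yet by Lemma 5, arbitrarily small errors in the first four cycles can then lead to a run that cycles forever.

### 4.2 | Thresholds for period six

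The experiments in [4] use $p=6$ and $m=12$. Table 1 evaluates the formulas of Theorem 2 for this period.

**TABLE 1** Thresholds on $\beta\|A\|$ for stable convergence of truncated AAR with $p=6$ (rounded)

| $m$ | Symmetric positive definite | Nonsingular symmetric |
|---|---|---|
| 5 | 58.7 | 3.86 |
| 11 | 95.4 | 4.91 |
| 12 | between 95.4 and 203.9 | between 4.91 and 7.16 |
| 17 | 131.6 | 5.76 |

For comparison, the contraction condition $\|I-\beta A\|<1$ gives the value $2$ for definite matrices and excludes all indefinite ones.

## 5 | CONCLUSIONS AND FUTURE DEVELOPMENTS

For symmetric systems, $p\ge2$, and windows of complete cycles, stable convergence of truncated AAR on a spectral set is decided by the single polynomial condition (17). The resulting range of $\beta\|A\|$ for definite matrices has order $pm$, and this order persists for every $m\ge p-1$. Augmentation removes the restriction on $\beta$, and its stable worst-case factor is given by (18).

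The lower bounds in Theorems 1, 2, and 4 concern worst-case asymptotic behavior. For windows longer than one cycle, they use multiple eigenvalues and deliberately chosen errors. The runs constructed in Lemma 5 first reduce the residual to $O(\varepsilon^W)$, so a practical stopping test may end them before they reach the orbit. Theorem 3 does not have these limitations.

For runs from a single initial guess in exact arithmetic, we have shown dimension-independent convergence on every compact positive spectral set with $\beta\|A\|<L_w$, and its failure by $\beta\|A\|=9(m+p)^2$. These bounds have the same order when $m=O(p)$. Whether $L_w$ is also the exact-arithmetic threshold for $m+1=wp$ and $w\ge2$ remains open. So do the exact stable threshold for windows with an incomplete cycle and a sharp criterion for nonsymmetric matrices.

## REFERENCES

1. Pratapa PP, Suryanarayana P, Pask JE. Anderson acceleration of the Jacobi iterative method: an efficient alternative to Krylov methods for large, sparse linear systems. J Comput Phys. 2016;306:43–54.
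2. Suryanarayana P, Pratapa PP, Pask JE. Alternating Anderson–Richardson method: an efficient alternative to preconditioned Krylov methods for large, sparse linear systems. Comput Phys Commun. 2019;234:278–285.
3. Anderson DG. Iterative procedures for nonlinear integral equations. J Assoc Comput Mach. 1965;12(4):547–560.
4. Lupo Pasini M. Convergence analysis of Anderson-type acceleration of Richardson's iteration. Numer Linear Algebra Appl. 2019;26:e2241.
5. Toth A, Kelley CT. Convergence analysis for Anderson acceleration. SIAM J Numer Anal. 2015;53(2):805–819.
6. Feng X, Laiu MP, Strohmer T. Convergence analysis of the alternating Anderson–Picard method for nonlinear fixed-point problems. arXiv:2407.10472.
7. He Y, Leveque S. A generalized alternating Anderson acceleration method. arXiv:2508.10158.
8. Garner C, Lerman G, Zhang T. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490.
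9. Lerman G, Zhang T. When windowed Anderson acceleration converges faster. arXiv:2610.30073.
10. Forsythe GE. On the asymptotic directions of the s-dimensional optimum gradient method. Numer Math. 1968;11:57–76.
11. Greenbaum A, Gurvits L. Max-min properties of matrix factor norms. SIAM J Sci Comput. 1994;15(2):348–358.
12. Joubert W. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. SIAM J Sci Comput. 1994;15(2):427–439.
13. Drori Y, Taylor AB. Efficient first-order methods for convex minimization: a constructive approach. Math Program. 2020;184:183–220.
14. Grenander U, Szegő G. Toeplitz forms and their applications. Berkeley, CA: University of California Press; 1958.
15. Kac M, Murdock WL, Szegő G. On the eigen-values of certain Hermitian forms. J Rational Mech Anal. 1953;2:767–800.
16. Borwein P, Erdélyi T. Polynomials and polynomial inequalities. New York, NY: Springer; 1995.
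17. Lorentz GG. Approximation by incomplete polynomials (problems and results). In: Saff EB, Varga RS, editors. Padé and rational approximation. New York, NY: Academic Press; 1977. p. 289–302.
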